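# Unstable Limit Sets of Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit sets selected by a stochastic approximation algorithm with nondegenerate noise need not be attractors, and they depend on the step size. For steps $n^{-\alpha}$ and a partially hyperbolic chaotic set lying in an invariant manifold, we compute the critical $\alpha$ at which convergence becomes possible, and the exact almost sure exponent of convergence. We also give a polynomial vector field in the plane for which the algorithm converges with positive probability toward a repeller.

**Contents**

1. Introduction
2. Some Examples
3. The Critical Exponent
4. Comparison with Randomly Kicked Flows
5. Volume Estimates
6. Convergence with Positive Probability
7. Nonconvergence
8. Convergence toward a Repeller

## 1 Introduction

A *Robbins-Monro algorithm* is a random sequence in $\mathbb R^m$ satisfying

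$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\tag{1}$$

where $F$ is a vector field, the $\gamma_n$ are deterministic steps and the $U_n$ are martingale differences. Under mild conditions the limit set of a bounded sample path is internally chain transitive for the flow of $F$ (Benaïm, 1999, Theorem 5.7). A flow usually has many such sets. One wants to know which of them occur with positive probability when the noise is nondegenerate.

Benaïm (1999) settles the two extreme cases. An attractor whose basin is attainable contains the limit set with positive probability (Theorem 7.3). A set lying in a uniformly repelling invariant manifold is avoided (Theorem 9.1, which extends Pemantle (1990) and Benaïm and Hirsch (1995)). Both results have since been generalized, for instance by Faure and Roth (2010), Benaïm and Faure (2012), Raimond and Tarrès (2023) and Qiu et al. (2026). These works still require an attractor or a uniformly unstable direction. The intermediate results known to us concern degenerate equilibria, such as the semistable points of Pemantle (1991) and Karatapanis (2021).

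For chaotic dynamics the intermediate case involves no such degeneracy. Let $\Gamma$ be a chaotic attractor of the flow restricted to an invariant manifold $S$. Different invariant measures on $\Gamma$ have different Lyapounov exponents normal to $S$, and both signs may occur. Neither theorem then applies.

This paper treats that case when $\Gamma$ is hyperbolic in $S$ and its unstable directions dominate the normal ones. Set

$$\kappa=\inf\Big\{\frac{\chi(\nu)-h(\nu)}{\lambda(\nu)}:\ \nu\text{ ergodic on }\Gamma,\ \lambda(\nu)>0\Big\},\tag{2}$$

where $h$ is the entropy, $\chi$ the sum of the positive exponents in $S$, and $\lambda$ the largest normal exponent. Suppose that typical orbits of $\Gamma$ are normally stable and that $\gamma_n=n^{-\alpha}$. We prove that **convergence toward $\Gamma$ has positive probability if $\alpha>2/(2+\kappa)$, and probability zero if $\alpha<2/(2+\kappa)$.** The threshold does not depend on the law of the noise, which may be discrete.

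Thus a set that is not Lyapounov stable can be a limit set, and a set whose basin has positive Lebesgue measure can be avoided. Our second result shows that a limit set need not attract any other orbit. With standard Gaussian noise and square summable steps, (1) can converge toward a repelling equilibrium.

### 1.1 Outline of Contents

Section 2 gives two examples.

Section 3 states the main theorem. Sets of this kind appear in the theory of riddled basins and bubbling (Alexander et al., 1992; Ashwin, Buescu and Stewart, 1996). Power laws for their response to noise of fixed size were derived from random walk models by Pikovsky and Grassberger (1991) and Ott et al. (1994). Exponents analogous to $\kappa$ occur in Kesten (1973) and Baxendale and Stroock (1988), and, for deterministic skew products, in Keller (2014). These works do not consider the recursion (1).

Section 4 compares the algorithm with compositions of smooth random maps, accurately enough to estimate events of polynomially small probability.

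Section 5 gives volume estimates for such compositions. They are variants of the volume lemmas of Bowen and Ruelle (1975).

Sections 6 and 7 bound the probability of an excursion away from $\Gamma$, from above and from below. The lower bound uses the horseshoes of Katok (1980), in a form close to the arguments of Kalinin (2011) and Feng and Shmerkin (2014).

Section 8 is independent of Sections 3 to 7 and treats the repeller. It uses stochastic averaging (Khasminskii, 1968). Scheutzow (1993) found a related effect at infinity for noise of fixed size.

## 2 Some Examples

### 2.1 Synchronization of Coupled Algorithms

Let $G$ be a $C^2$ Lipschitz vector field with flow $\Psi$. Suppose it has a hyperbolic attractor $\Gamma_0$ with a one-dimensional unstable bundle, such as a suspended solenoid. Two agents run the same algorithm and are coupled with strength $c>0$:

$$F(x^1,x^2)=\Big(G(x^1)+\tfrac c2(x^2-x^1),\ G(x^2)+\tfrac c2(x^1-x^2)\Big).$$

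Their noises are bounded, nondegenerate and independent. The diagonal $S$ is invariant under the flow, although not under the algorithm. Let $\Gamma\subset S$ be the copy of $\Gamma_0$, and assume it is attainable.

The linearized flow normal to $S$ is $e^{-ct}D\Psi_t$. It is dominated by the unstable bundle, and $\lambda(\nu)=\chi(\nu)-c$. By Theorem 3.1, the agents synchronize on $\Gamma$ with positive probability if $c>c(\alpha)$, and with probability zero if $c<c(\alpha)$, where

$$c(\alpha)=\sup_\nu\Big\{\chi(\nu)-\frac{\alpha}{2(1-\alpha)}\big(\chi(\nu)-h(\nu)\big)\Big\}.$$

For $\alpha=2/3$ the critical coupling is the topological entropy of $\Gamma_0$.

Suppose $\chi$ is not constant. By strict convexity of the pressure, $c(\alpha)$ decreases strictly from $\max\chi$ to the Lyapounov exponent of typical orbits as $\alpha$ goes from $0$ to $1$. For each $\alpha$ there is then an open interval of couplings, $c(\alpha)<c<\max\chi$, for which the process can converge toward an unstable set.

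### 2.2 A Polynomial Repeller

Write $z=x+iy$ and $R(z)=3|z|^8+2\,\mathrm{Re}\,z^8$. For $\eta>0$ define

$$F(z)=F_0(z)+|z|^{32}z,\qquad F_0=(y^2+\eta x^2)(-\partial_yR,\ \partial_xR).\tag{3}$$

Since $\langle\nabla R,F\rangle=8|z|^{32}R$, every nonzero orbit comes from the origin and escapes to infinity. Theorem 8.1 shows that, for small $\eta$, standard Gaussian noise and $1/2\le\alpha<5/9$, the algorithm converges to the origin with positive probability from every initial condition.

## 3 The Critical Exponent

In Sections 3 to 7 the following objects are fixed.

- A $C^2$ Lipschitz vector field $F$ with flow $\Phi$, tangent to a smooth submanifold $S\subset\mathbb R^m$ of positive codimension.
- A *hyperbolic attractor* $\Gamma$ of $F|S$. This is a transitive attractor of the flow in $S$, without equilibria, with a hyperbolic splitting $T_\Gamma S=E^u\oplus\mathbb RF\oplus E^s$. We assume $k=\dim E^u\ge1$.
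- A continuous invariant splitting $T_\Gamma\mathbb R^m=E^u\oplus E^c$ which is *dominated*: for some $C,c>0$, all $z\in\Gamma$ and all $t\ge0$,
$$\|D\Phi_t(z)|E^c\|\le Ce^{-ct}\,\mathfrak m(D\Phi_t(z)|E^u).$$
Here $\mathfrak m$ is the smallest singular value. Vectors of $E^c$ may expand.

On the algorithm (1), adapted to a filtration $\{\mathcal F_n\}$, we assume

**A1** $n^\alpha\gamma_n$ has a positive finite limit, for some $0<\alpha<1$.

**A2** The $U_n$ are uniformly bounded martingale differences. When $x_n$ is in a fixed neighborhood of $\Gamma$, $E(U_{n+1}U_{n+1}^T|\mathcal F_n)=Q(x_n)$, where $Q$ is continuous and positive definite.

Let $L(x)$ be the limit set of $\{x_n\}$ and $\Omega_\Gamma=\{\mathrm{dist}(x_n,\Gamma)\to0\}$. A point is *attainable* if each of its neighborhoods is visited with positive probability after any given time.

Let $J^u_t=|\det D\Phi_t|E^u|$, and let $N_t(z)$ be the map induced by $D\Phi_t(z)$ on $\mathbb R^m/T_zS$. For an invariant probability $\nu$ on $\Gamma$, let $h(\nu)$ be the entropy of $\Phi_1$ and set

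$$\chi(\nu)=\int\log J_1^u\,d\nu,\qquad\lambda(\nu)=\inf_{t>0}\frac1t\int\log\|N_t\|\,d\nu.$$

These functions are affine. The function $\chi$ is continuous, and $h,\lambda$ are upper semicontinuous. By Bowen and Ruelle (1975), $h\le\chi$, with equality for exactly one measure, the *SRB measure* $\mu$. Define $\kappa\in[0,\infty]$ by (2), with $\inf\emptyset=\infty$.

**Theorem 3.1** *Assume* **A1** *and* **A2**, *and let $\alpha_c=2/(2+\kappa)$.*

(i) *If $\alpha<\alpha_c$, then $P(\Omega_\Gamma)=0$.*

(ii) *If $\lambda(\mu)<0$, $\alpha>\alpha_c$ and some point of $\Gamma$ is attainable, then $P(\Omega_\Gamma)>0$. Moreover $L(x)=\Gamma$ almost surely on $\Omega_\Gamma$.*

(iii) *If $\lambda(\mu)<0$, $\alpha>\alpha_c$ and $\kappa<\infty$, then almost surely on $\Omega_\Gamma$*

$$\limsup_{n\to\infty}\frac{\log\mathrm{dist}(x_n,\Gamma)}{\log n}=-\frac\alpha2+\frac{1-\alpha}\kappa.$$

**Remark 3.2** If $\lambda(\mu)>0$, then $\kappa=0$ and $\Gamma$ is avoided for every $\alpha$, even when some of its orbits are normally stable. If $\lambda(\mu)<0$ and $\alpha\ne\alpha_c$, the criterion reads $\sum\gamma_n^{1+\kappa/2}<\infty$. The theorem does not decide the case $\alpha=\alpha_c$, nor the case $\lambda(\mu)=0$, $\alpha>\alpha_c$.

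Put $p=2(1-\alpha)/\alpha$, so that $\alpha>\alpha_c$ means $p<\kappa$. For $q>0$ let

$$\Lambda(q)=\sup_\nu\{h(\nu)-\chi(\nu)+q\lambda(\nu)\}.$$

In codimension one this is the moment exponent $\lim t^{-1}\log\int\|N_t\|^qd\mu$, by the Gibbs property of $\mu$. The theorem then says that steps $n^{-\alpha}$ test the normal stability of $\Gamma$ in $L^p(\mu)$.

**Lemma 3.3** *If $\lambda(\mu)<0$, then $\kappa>0$ and $\Lambda(q)<0$ for $0<q<\kappa$.*

**Proof** If $\kappa=0$, there are $\nu_n$ with $\lambda(\nu_n)>0$ and $\chi(\nu_n)-h(\nu_n)\to0$. Semicontinuity gives $\nu_n\to\mu$ and then $\lambda(\mu)\ge0$, a contradiction.

The supremum defining $\Lambda(q)$ is attained at an ergodic $\nu$. If $\lambda(\nu)>0$, its value is at most $(q-\kappa)\lambda(\nu)<0$. Otherwise $h(\nu)-\chi(\nu)$ and $q\lambda(\nu)$ are both nonpositive, and they cannot both vanish. **QED**

**Conventions.** We write $f=\Phi_1$, and $H^\delta$ for the closed $\delta$-neighborhood of a set $H$. Two points are *$(n,\rho)$-separated* if their iterates are at distance at least $\rho$ at one of the times $0,\dots,n$. Constants $C,c>0$ may depend on the parameters already fixed, but not on time indices or on the noise level.

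Replacing $(\gamma_n,F,U_n)$ by $(\gamma_n/t_0,t_0F,t_0U_n)$ changes neither $\{x_n\}$ nor $\kappa$, and multiplies all exponents and entropies by $t_0$. We call this *rescaling time*.

## 4 Comparison with Randomly Kicked Flows

Fix an integer $M\ge1$. Let $\tau_n=\sum_{i\le n}\gamma_i$ and

$$n_j=\max\{n:\tau_n\le jM\},\qquad X_j=x_{n_j},\qquad\mathcal G_j=\mathcal F_{n_j}.$$

By **A1** there is $c_M>0$ such that $\sigma_j=c_Mj^{-1/p}$ satisfies $\sigma_j^2\sim\gamma_{n_j}$. Let

$$\Delta_{j+1}=|X_{j+1}-\Phi_M(X_j)|+\max_{n_j\le n\le n_{j+1}}|x_n-\Phi_{\tau_n-\tau_{n_j}}(X_j)|.$$

Suppose $X_j$ is in a small compact neighborhood of $\Gamma$. The inequalities of Azuma and Gronwall give

$$P(\Delta_{j+1}>u\sigma_j|\mathcal G_j)\le Ce^{-u^2/C}.\tag{4}$$

Linearize along the orbit of $y=X_j$, and put $B_t=D\Phi_{M-t}(\Phi_ty)$. Then

$$\frac{X_{j+1}-\Phi_M(y)}{\sigma_j}=\frac1{\sigma_j}\sum_{n_j<n\le n_{j+1}}\gamma_nB_{\tau_n-\tau_{n_j}}U_n+o(1)$$

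in conditional probability. The terms of the sum are $O(\sigma_j)$. By (4) and **A2**, its predictable quadratic variation approaches the positive definite matrix

$$\Sigma(y)=\int_0^MB_tQ(\Phi_ty)B_t^T\,dt.$$

The martingale central limit theorem (Hall and Heyde, 1980) applies along any sequence of starting points and pasts. Hence the conditional law of the left side is at Prohorov distance $o(1)$ from $\mathcal N(0,\Sigma(y))$, uniformly as $j\to\infty$.

Choose a smooth field $A$ of positive definite matrices, constant outside a compact set, with $\frac12\Sigma\le AA^T\le2\Sigma$ near $\Gamma$. Fix $j$ and write $\sigma=\sigma_j$. A *kick* is a map

$$K_\zeta(y)=y+\sigma A(\Phi_{-M}y)\zeta.$$

Given $\vartheta>0$, define two Markov chains by

$$Y^\pm_{i+1}=K_{\zeta_{i+1}}(\Phi_M(Y_i^\pm)),\qquad Y_0^\pm\text{ uniform in }B(X_j,\vartheta\sigma).$$

The $\zeta_i$ are independent. Their density is proportional to $e^{-|\zeta|}$ for $Y^+$, and uniform on the unit ball for $Y^-$. Probabilities for these chains are computed with $X_j$ fixed.

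Finally let $\tilde X_i=X_{j+i}+\vartheta\sigma\omega_i$, where the $\omega_i$ are uniform in the unit ball and independent of everything else.

**Lemma 4.1** *There is a constant $C_*\ge1$, depending only on $m$, with the following property. For every $M$ there are $\vartheta,\delta_0>0$ such that, for every $B$, all large $j$ and all $n\le B\log j$,*

$$C_*^{-n}E\varphi(Y_0^-,\dots,Y_n^-)\le E(\varphi(\tilde X_0,\dots,\tilde X_n)|\mathcal G_j)\le C_*^nE\varphi(Y_0^+,\dots,Y_n^+).$$

*Here $\varphi\ge0$ is any measurable function which vanishes unless its first $n$ arguments lie in $\Gamma^{\delta_0}$.*

**Proof** Choose $\vartheta$ so that $\vartheta\sup\|A^{-1}\|(1+\mathrm{Lip}\,\Phi_M)\le1/2$. Condition on $\mathcal G_{j+i}$ and $\omega_0,\dots,\omega_i$. Put $y=X_{j+i}$, $\tilde y=\tilde X_i$ and $\xi=(X_{j+i+1}-\Phi_My)/\sigma$. The variable $(\tilde X_{i+1}-\Phi_My)/\sigma$ has density

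$$\pi(v)=P(\xi\in B(v,\vartheta))/\mathrm{vol}\,B(0,\vartheta).$$

Write $\zeta=A(y)^{-1}v$. We claim that, for large $j$ and a constant $C_m$ depending only on $m$,

$$\det A(y)\,\pi(v)\le C_me^{-2|\zeta|}\ \text{ for all }v,\qquad\det A(y)\,\pi(v)\ge C_m^{-1}\ \text{ if }|\zeta|\le3.$$

Outside a large ball, whose radius depends on $M$, the upper bound follows from (4). Inside that ball, $\pi$ is uniformly close to the average of the density of $\mathcal N(0,\Sigma(y))$ over $B(v,\vartheta)$, because $\sigma_{j+i}/\sigma\to1$. This average satisfies both bounds, by the choice of $A$ and $\vartheta$. The claim follows.

The kick leading from $\tilde y$ to the same point is

$$\tilde\zeta=A(\tilde y)^{-1}\big(v+(\Phi_My-\Phi_M\tilde y)/\sigma\big).$$

For large $j$ we have $|\tilde\zeta|\le2|\zeta|+1$ and $|\zeta|\le2|\tilde\zeta|+1$, and the ratio $\det A(\tilde y)/\det A(y)$ lies in $[1/2,2]$. So the conditional density of $\tilde X_{i+1}$ is at most $C_*$ times the transition density of $Y^+$ from $\tilde X_i$, and at least $C_*^{-1}$ times that of $Y^-$. Conclude by induction. **QED**

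Over a flow time $b\log(1/\sigma)$ the comparison costs a factor $\sigma^{-b\log C_*/M}$. Since $C_*$ does not depend on $M$, this is an arbitrarily small power of $1/\sigma$.

## 5 Volume Estimates

Let $H\subset\Gamma$ be compact and invariant. Let $T_H\mathbb R^m=E\oplus E'$ be a continuous invariant splitting with $d=\dim E\ge1$ and

$$\mathfrak m(Df|E)\ge4\max(1,\|Df|E'\|).\tag{5}$$

After rescaling time this holds for $(\Gamma,E^u)$. Extend $E,E'$ continuously to a neighborhood of $H$, and set

$$J(y)=|\det Df(y)|E(y)|,\qquad\mathcal C_\theta(y)=\{v+v':v\in E(y),\ v'\in E'(y),\ |v'|\le\theta|v|\}.$$

A *$\delta$-perturbation* is a sequence of $C^1$ maps $g_i$ with $\|g_i-f\|_{C^1}\le\delta$. We write

$$y_n=g^n(y)=g_{n-1}\circ\dots\circ g_0(y),\qquad J_n(y)=\prod_{i<n}J(y_i).$$

For fixed kicks with $|\zeta_i|\le\sigma^{-1/2}$, the chains of Section 4 are orbits of an $O(\sigma^{1/2})$-perturbation, observed at multiples of $M$.

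Given $\theta,\rho>0$, a *disc* is a $d$-dimensional $C^1$ submanifold $D$ near $H$, of diameter at most $2\rho$, whose secants lie in $\mathcal C_\theta(y)$ for every $y\in D$. A *plaque of radius $r\le\rho$ about $y$* is a disc without boundary that contains $y$ and is a relatively closed subset of the open ball $B(y,r)$. Discs are Lipschitz graphs. For a plaque, the domain of the graph contains a ball of radius $r/2$, so its volume is comparable to $r^d$.

Fix $\epsilon>0$. By (5) and uniform continuity, the following holds if $\theta$ is small and $\rho$ is then small enough.

**(P)** Let $\|g-f\|_{C^1}\le\rho$, and let $D$ be a disc containing a point $y\in H^\rho$. Then $g$ at least doubles distances on $D$, and its Jacobian on $D$ is within a factor $e^\epsilon$ of $J(y)$. The set $g(D)\cap B(g(y),\rho)$ is a disc, with secants in the cones $\mathcal C_{\theta/2}$.

Indeed $g(y')-g(y'')$ is obtained from $y'-y''$ by an average of $Dg$, which is close to the value of $Df$ at a point of $H$.

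All perturbations below have size at most $\rho$. For $y\in D$ set

$$B_n(y,r)=\{y'\in D:|y_i'-y_i|<r\text{ for }0\le i\le n\}.$$

**Lemma 5.1** *Let $D$ be a disc, $r\le\rho$, and $y\in D$ with $y_0,\dots,y_{n-1}\in H^\rho$. Then $g^n$ maps $B_n(y,r)$ diffeomorphically onto a disc, with Jacobian within a factor $e^{\epsilon n}$ of $J_n(y)$. If $D\cap B(y,r_0)$ is a plaque of radius $r_0$ and $r\le2^nr_0$, the image is a plaque of radius $r$ about $y_n$.*

**Proof** The first ass/ertion follows from (P) by induction. Property (P) also gives $|y'_i-y_i|\le2^{i-n}|y_n'-y_n|$ on $B_n(y,r)$. If image points converge inside $B(y_n,r)$, their preimages therefore have a limit point in $B(y,r_0)$. That point belongs to $D$, and hence to $B_n(y,r)$. **QED**

**Lemma 5.2** *Let $D$ be a plaque of radius $r_0$ about $y$. Let $G\subset D\cap B(y,r_0/2)$ be a Borel set whose iterates stay in $H^\rho$ up to time $n$, and let $r\le\min(\rho,2^{n-1}r_0)$. There are weights $c_a>0$ and concentric plaques $D_a,D_a'$ of radii $r,r/2$, centered in $g^n(G)$, such that*

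$$g^n_*(\mathrm{vol}|G)\le e^{\epsilon n}\sum_ac_a\,\mathrm{vol}|D_a,\qquad g^n_*(\mathrm{vol}|D)\ge e^{-\epsilon n}\sum_ac_a\,\mathrm{vol}|D_a'.$$

*In particular $ce^{-\epsilon n}\,\mathrm{vol}\,G\le r^d\sum c_a\le Ce^{\epsilon n}\,\mathrm{vol}\,D$.*

**Proof** Take a maximal subset $\{y^a\}$ of $G$ that is $(n,r)$-separated for the perturbation. The sets $B_n(y^a,r)$ cover $G$, and the sets $B_n(y^a,r/2)$ are disjoint. Apply Lemma 5.1 and put $c_a=1/J_n(y^a)$. The last assertion compares total masses. **QED**

For a positive continuous function $w$, let

$$Z_M(w)=\sup_Z\sum_{z\in Z}\frac{w(z)}{|\det Df^M(z)|E|},$$

where $Z$ ranges over the $(M,\rho/4)$-separated subsets of $H$. For a Borel set $O$, let $v(O)$ be the supremum of $\mathrm{vol}(D\cap O)$ over all discs. It is finite.

**Lemma 5.3** *Given $M$ and $w$, there is $\delta>0$ such that, for every $\delta$-perturbation, every disc $D$ and all $n$ and $O$,*

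$$\int_D\mathbf 1_O(y_{nM})\prod_{i<n}(w\mathbf 1_{H^\delta})(y_{iM})\,d\mathrm{vol}(y)\le v(O)\big(2e^{\epsilon M}Z_M(w)\big)^n.$$

**Proof** Let $\phi=w/|\det Df^M|E|$. Choose a point of $H$ maximizing $\phi$, and remove the points that are not $(M,\rho/4)$-separated from it. Repeat on the remaining compact set. This gives a finite separated set $Z$ and a partition of $H$ into cells $H_z$, $z\in Z$, with $\phi\le\phi(z)$ on $H_z$.

To each $y$ contributing to the integral, assign a word $(z^0,\dots,z^{n-1})$ such that $H_{z^i}$ contains a point of $H$ nearest to $y_{iM}$. If $\delta$ is small, the orbit of $y$ follows that of the nearest point within $\rho/8$ for $M$ steps, and

$$\prod_iw(y_{iM})\le J_{nM}(y)\prod_i2\phi(z^i).$$

All points with the same word as $y$ lie in $B_{nM}(y,\rho)$. By Lemma 5.1 their volume is at most $v(O)e^{\epsilon nM}/J_{nM}(y)$. This holds for every $y$ with that word, so the word contributes at most $v(O)e^{\epsilon nM}\prod2\phi(z^i)$. Sum over the words. **QED**

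## 6 Convergence with Positive Probability

In this section $\lambda(\mu)<0$ and $p<\kappa$. We apply Section 5 to $(\Gamma,E^u)$. Fix

$$p<q<\kappa,\qquad p/q<s<s'<1,\qquad0<\iota<sq-p.$$

Put $\beta=-\Lambda(q)/2>0$ and $b=\max(2,2q/\beta)$. Take $\epsilon<\min(\beta/2,\iota/(12b))$, and then $\theta,\rho$.

Let $a$ be a bounded positive continuous function equal to $2\|N_M\|$ on $\Gamma$, and let $w=(2a)^q$. We use the variational principle of Cao, Feng and Huang (2008). For a subadditive sequence of continuous functions $\phi_n$, it implies that the sums of $e^{\phi_n}$ over $(n,\rho)$-separated sets have exponential growth rate at most

$$\sup_\nu\Big\{h(\nu)+\lim\frac1n\int\phi_n\,d\nu\Big\}.$$

For $\phi_n=q\log\|N_n\|-\log J_n^u$ this number is $\Lambda(q)$, since averaging an $f$-invariant measure along the flow changes neither term. We can thus fix $M$ so large that

$$2e^{\epsilon M}Z_M(w)\le e^{-\beta M},\qquad3b(2\epsilon+M^{-1}\log C_*)<\iota.\tag{6}$$

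The manifold $S$ is invariant, and $\Gamma$ attracts exponentially within it. For $M$ large and $\delta$ small we therefore have, on $\Gamma^\delta$,

$$\mathrm{dist}(\Phi_My,S)\le a(y)\,\mathrm{dist}(y,S),\qquad\mathrm{dist}(\Phi_My,\Gamma)\le\tfrac12\mathrm{dist}(y,\Gamma)+C\,\mathrm{dist}(y,S).\tag{7}$$

We also take $2\delta$ small enough for Lemmas 4.1 and 5.3.

### 6.1 Moment Estimates

Let $\mathcal S_{j,n}$ be the event that $X_j,\dots,X_{n-1}\in\Gamma^\delta$. Put

$$\ell_n=\lceil bM^{-1}\log(1/\sigma_n)\rceil,\qquad\Pi_{n,i}=a(X_{n-i})\cdots a(X_{n-1}).$$

**Lemma 6.1** *Let $j$ be large, and consider the pairs $(n,i)$ with $j\le n-i<n\le j+3\ell_j$.*

(a) *If $(n-i-j)M\ge2\log(1/\sigma_j)$, then*
$$E(\Pi_{n,i}^q\mathbf 1_{\mathcal S_{j,n}}|\mathcal G_j)\le\sigma_j^{-\iota}e^{-\beta Mi}.$$

(b) *Let $W\subset\Gamma$ be a local strong unstable manifold of fixed small radius. There is a deterministic $z\in W$ such that, on $\{|X_j-z|\le\vartheta\sigma_j\}$,*
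$$\sum_{n,i}E(\Pi_{n,i}^q\mathbf 1_{\mathcal S_{j,n}}|\mathcal G_j)\le\sigma_j^{-\iota}.$$

**Proof** Write $\sigma=\sigma_j$. Replacing $X$ by $\tilde X$ at most doubles each factor $a$ and keeps the path in $\Gamma^{2\delta}$. By Lemma 4.1, at the cost of a factor $C_*^{3\ell_j}$, it suffices to estimate the corresponding product of the weights $w$ for $Y^+$.

These products are bounded by a power of $1/\sigma$. Paths with some $|\zeta_i|>\sigma^{-1/2}$ therefore contribute less than any power of $\sigma$. Fix a sequence of smaller kicks.

Let $D$ be a plaque of radius $r_0$. Apply Lemma 5.2 at time $t=(n-i-j)M$, with $r=\min(\rho,2^{t-1}r_0)$, and then Lemma 5.3 on each $D_a$. The integral of the product over the concentric plaque of half the radius is at most

$$Cr^{-k}e^{2\epsilon t}e^{-\beta Mi}\,\mathrm{vol}\,D.\tag{8}$$

For (a), slice $B(X_j,\vartheta\sigma)$ by planes parallel to $E^u(X_j)$ and take $r_0=2\vartheta\sigma$. The condition on $t$ gives $r=\rho$. Now use Fubini's theorem, (8) and (6).

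For (b), the law of $Y_0^+$ is at most $2^m$ times the uniform law on $B(z,2\vartheta\sigma)$. Average the latter over $z$ in the central part of $W$ of half the radius. The result is a mixture of volume measures on small translates of that part. So (8) applies for every $t$, with $r$ bounded below. Sum over the $O(\ell_j^2)$ pairs, and choose $z$ for which the sum is at most its average. **QED**

### 6.2 Proof of Convergence

Call an index $n$ *noisy* if $X_{n-1}\in\Gamma^\delta$ and $\Delta_n>\sigma_n^{s'}$. Call it *bad* if $\mathcal S_{n-2\ell_n,n}$ holds and

$$\max_{i\le\ell_n}\Pi_{n,i}>\sigma_n^{-s}\quad\text{or}\quad\Pi_{n,\ell_n}>\sigma_n.$$

We have $e^{-\beta M\ell_n}\le\sigma_n^{2q}$. By (4), Lemma 6.1(a) and Markov's inequality,

$$P(n\text{ is noisy or bad}\,|\,\mathcal G_{n-2\ell_n})\le C\ell_n\sigma_n^{sq-\iota}.\tag{9}$$

This is summable, because $sq-\iota>p$.

Suppose that $\mathcal S_{n-2\ell_n,n}$ holds, that $n$ is not bad, and that none of the last $\ell_n$ indices is noisy. Iterating the first inequality in (7) gives

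$$\mathrm{dist}(X_n,S)\le\delta\sigma_n+2\ell_n\sigma_n^{s'-s}.\tag{10}$$

By the Borel-Cantelli lemma, (10) holds eventually, almost surely on $\Omega_\Gamma$. The second inequality in (7) gives a bound of the same order for $\mathrm{dist}(X_n,\Gamma)$, and the bound on $\Delta_n$ extends it to the intermediate iterates. Let $q\to\kappa$, $s\to p/\kappa$ and $s'\to1$. This proves the upper bound in Theorem 3.1(iii), since

$$-\frac\alpha2\Big(1-\frac p\kappa\Big)=-\frac\alpha2+\frac{1-\alpha}\kappa.$$

Now let $j$ be large and suppose $|X_j-z|\le\vartheta\sigma_j$, with $z$ given by Lemma 6.1(b). With conditional probability tending to one:

- no index after $j$ is noisy;
- $\Pi_{n,i}\le\sigma_j^{-s}$ on $\mathcal S_{j,n}$, for all the pairs of Lemma 6.1;
- no index after $j+3\ell_j$ is bad.

On this event, as long as the process stays in $\Gamma^\delta$, its distance to $S$ is $O(\ell_j\sigma_j^{s'-s})$ up to time $j+3\ell_j$, and satisfies (10) afterwards. By the second inequality in (7) and induction, it never leaves $\Gamma^\delta$ and converges toward $\Gamma$.

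It remains to reach $z$ with positive probability. By **A2** there is $c>0$ such that, near $\Gamma$, the event $\langle U_{n+1},v\rangle\ge c|v|$ has positive conditional probability for every $\mathcal F_n$-measurable vector $v$. Take $v_n=z(\tau_n)-x_n$, where $z(\cdot)$ is an orbit in $\Gamma$. On this event, if $|v_n|$ is less than a small constant $\delta_2$,

$$|v_{n+1}|^2\le|v_n|^2-c\gamma_{n+1}|v_n|+C\gamma_{n+1}^2.$$

Thus $|v_n|$ decreases at a fixed speed until it is $O(\gamma_n)$, and then remains so. This takes at most a fixed time $T$.

Let $x_*\in\Gamma$ be attainable. There are arbitrarily large $N$ with $P(|x_N-x_*|<\delta_2/2)>0$. Choose $j$ with $jM-\tau_N\in[T+1,T+1+M]$. Center $W$ at $\Phi_{jM-\tau_N}(x_*)$, with a radius so small that its backward images have diameter less than $\delta_2/2$. Take the orbit with $z(jM)=z$. With positive probability $|X_j-z|=O(\sigma_j^2)\le\vartheta\sigma_j$. Hence $P(\Omega_\Gamma)>0$. **QED**

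## 7 Nonconvergence

### 7.1 A Horseshoe with Uniform Normal Expansion

We use the following form of the entropy formula (Katok, 1980; Brin and Katok, 1983).

**(K)** For $\nu$ ergodic and $\eta>0$ there is $\rho_1>0$ such that, for every $c>0$ and all large $T$, each set of measure at least $c$ contains at least $e^{T(h(\nu)-\eta)}$ points that are $(T,\rho_1)$-separated.

**Lemma 7.1** *Let $\nu$ be ergodic, write $h,\chi,\lambda$ for its entropy and exponents, and assume $\lambda>0$. For every $\eta>0$ there is a compact invariant set $H\subset\Gamma$ such that:*

(a) *Its topological entropy $h_H$ is at least $h-\eta$.*

(b) *It has a dominated splitting $E^+\oplus E^-$. The bundle $E^+=E^u\oplus(E^+\cap E^c)$ is uniformly expanded and has dimension $k+l$, with $l\ge1$.*

(c) *For large $t$, $J_t^u\le e^{t(\chi+\eta)}$ and $|\det D\Phi_t|E^+|\ge e^{t(\chi+l\lambda-\eta)}$ on $H$.*

**Proof** We have $E^c\cap TS=\mathbb RF\oplus E^s$, so $\lambda$ is the largest exponent of $\nu$ in $E^c$. Let $l$ be its multiplicity and $\lambda'<\lambda$ the next exponent. By domination, the exponents in $E^u$ exceed $\lambda$. Split vectors as $v=v^++v^-$, according to the exponents $\ge\lambda$ and $\le\lambda'$.

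Fix a small $\eta_1>0$. Oseledec's theorem provides Lyapounov norms $\|v\|_z=\max(\|v^+\|_z,\|v^-\|_z)$. In these norms $Df$ expands $v^+$ by at least $e^{\lambda-\eta_1}$, and $v^-$ by at most $e^{\lambda'+\eta_1}$. They are equivalent to the Euclidean norm up to a factor $C(z)$ with $C(f^{\pm1}z)\le e^{\eta_1}C(z)$.

Let $\rho_1$ be given by (K) for $\eta_1$. Choose a compact set $K$ of positive measure on which $C(z)$ is bounded, the norms and the splitting are continuous, and $t^{-1}\log J_t^u\to\chi$ uniformly. Shrink $K$ to a small diameter $r\ll\rho_1$. For infinitely many integers $T$ we have $\nu(K\cap f^{-T}K)\ge\nu(K)^2/2$. For a large such $T$, the intersection contains a $(T,\rho_1)$-separated set $Z$ with $\#Z\ge e^{T(h-\eta_1)}$.

The shadowing lemma for hyperbolic flows (see Fisher and Hasselblatt, 2019) gives constants $C_1,c_1$, depending only on $\Gamma$, with the following property. For each $(z^i)\in Z^{\mathbb Z}$ there are $y\in\Gamma$ and times $t_i$ such that $t_0=0$ and

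$$|t_{i+1}-t_i-T|\le C_1r,\qquad|\Phi_{t_i+t}y-\Phi_tz^i|\le C_1re^{-c_1\min(t,T-t)}\quad(0\le t\le T).$$

Let $H$ be the closure of the union of these orbits.

Group the words of length $n$ according to the integer parts of the $t_i/r$. There are at most $(2C_1+3)^n$ groups. Different words in one group give orbits that separate to distance $\rho_1/2$. Hence

$$h_H\ge\frac{\log\#Z-\log(2C_1+3)}{T+1},$$

which proves (a).

Take $\eta_1<c_1$. In the Lyapounov norms along $z^i$, each one-step derivative along $y$ then differs by $O(r)$ from the one along $z^i$, uniformly in $T$. The passage from one segment to the next tends to the identity as $r\to0$, by continuity on $K$.

For small $r$ the cone $\{\|v^-\|\le\|v^+\|\}$ is therefore invariant, and is expanded by at least $e^{\lambda-2\eta_1}$ per step. Vectors that end outside this cone have grown by at most $e^{\lambda'+2\eta_1}$ per step. So the singular values of $D\Phi_t$ on $H$ satisfy

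$$s_{k+l}\ge ce^{(\lambda-3\eta_1)t},\qquad s_{k+l+1}\le Ce^{(\lambda'+3\eta_1)t}.$$

A uniform exponential gap between consecutive singular values is equivalent to a dominated splitting of that index (Bochi and Gourmelon, 2009). On its upper bundle $E^+$, the least expansion is comparable to $s_{k+l}$. Dominated splittings are nested, which gives (b).

Finally $|t^{-1}\log J_t^u-\chi|\le3\eta_1$ on $H$ for large $t$. The Jacobian on $E^+$ is at least $cJ_t^ue^{l(\lambda-3\eta_1)t}$. This gives (c). **QED**

### 7.2 Excursions

Plaques are now those of $(\Gamma,E^u)$, with $\theta$ small.

**Lemma 7.2** *There are $C_0\ge1$ and $T_0$ such that the following holds for small $r$, integers $T\ge T_0$ and all sufficiently small $\delta$. Let $D$ be a plaque of radius $r$ about $y$, and let $z\in\Gamma$ satisfy $|z-y|\le r/C_0$. For every $\delta$-perturbation, one of the following holds.*

(a) *The points of $D$ at distance more than $\delta$ from $S$ have volume at least $c\delta^k$.*

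(b) *There are $y'\in D\cap B(y,r/2)$ and $|t|\le1$ such that*
$$|y_i'-f^iz|\le r\quad(0\le i\le T),\qquad|y_T'-\Phi_{T+t}z|\le r/(10C_0).$$

**Proof** If a point of $D\cap B(y,r/2)$ is at distance more than $2\delta$ from $S$, the plaque of radius $\delta$ about it gives (a).

Otherwise project $D\cap B(y,r/2)$ to $S$. The projection is a Lipschitz graph in the direction $E^u(z)$. For large $C_0$ it crosses the local weak stable manifold of $z$ in $S$, at distance $O(r/C_0)$ from $z$. The crossing point is on the strong stable manifold of some $\Phi_tz$, with $t=O(r/C_0)$. For large $C_0$ and $T_0$, its orbit satisfies the two inequalities with half the stated bounds. It is the projection of a point $y'$ at distance at most $2\delta$, so (b) holds for small $\delta$. **QED**

**Proposition 7.3** *Let $\kappa<\kappa'<\infty$ and $0<s\le1$. After rescaling time, there are $M,B,\delta$ such that, for large $j$ and on $\{X_j\in\Gamma^{\delta/2}\}$,*

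$$P\Big(\max_{i\le B\log j}\mathrm{dist}(X_{j+i},\Gamma)>\tfrac\delta2\sigma_j^{1-s}\ \Big|\ \mathcal G_j\Big)\ge\sigma_j^{s\kappa'}.$$

**Proof** Choose $\nu$ and $0<\eta<\lambda/7$ such that

$$\kappa''=\frac{\chi-h+5\eta}{\lambda-7\eta}<\kappa'.$$

Take $H$ from Lemma 7.1. Rescale time, and $\eta$ with it, so that (5) holds for both $(H,E^+)$ and $(\Gamma,E^u)$. Put $b=3+1/(\lambda-7\eta)$.

Choose a small $\epsilon<\eta/4$. Fix the parameters $\theta,\rho$ for $(H,E^+)$, and then much smaller ones for $(\Gamma,E^u)$. For $\epsilon$ small and $M$ large,

$$b(4\epsilon+M^{-1}\log C_*)<s(\kappa'-\kappa''),\tag{11}$$

and, for the pair $(H,E^+)$,

$$2e^{\epsilon M}Z_M(1)\le e^{M(h_H-\chi-l\lambda+2\eta)}.\tag{12}$$

Let $\delta_1$ be the corresponding constant of Lemma 5.3.

Let $\nu'$ be an ergodic measure on $H$ with entropy at least $h_H-\eta$. Let $H'$ be its support, and let $\rho_1$ be given by (K) for $\nu'$ and $\eta$. We choose, in this order, a small $r<\min(\rho_1,\delta_1)/4$, a large multiple $T$ of $M$, and a small $\delta$.

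Write $\sigma=\sigma_j$ and $u=\delta\sigma^{1-s}$. We consider the chain $Y^-$, and call a visit of this chain outside $\Gamma^u$ an *excursion*.

*Step 1: many points follow $H$.* Call a plaque of radius $r$ *good* if its center is within $r/(2C_0)$ of $H'$. In a good plaque, consider the points that have one of two properties:

- they are at distance more than $\delta$ from $S$ at one of the times $0,T,\dots,nT$;
- they stay in $H^{2r}$ up to time $nT$.

Let $m_n$ be the infimum of their volume over good plaques and $\delta$-perturbations.

Balls of radius $r/(2C_0)$ centered in $H'$ have $\nu'$-measure bounded below. By (K), within $r/C_0$ of the center of a good plaque there are at least $e^{T(h_H-2\eta)}$ points of $H'$ that are $(T,\rho_1)$-separated. Apply Lemma 7.2 to each of them.

Unless (a) holds, we obtain that many sets $B_T(y',r)$. They stay in $H^{2r}$, and they are disjoint because $4r<\rho_1$. By Lemma 5.1, each is mapped onto a good plaque with Jacobian at most $e^{T(\chi+2\eta)}$. Thus

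$$m_{n+1}\ge\min\big(c\delta^k,\ e^{T(h_H-\chi-4\eta)}m_n\big).$$

By Lemma 7.1(c) and the inequality $h\le\chi$, we have $h_H\le\chi+\eta$. It follows that

$$m_n\ge ce^{nT(h_H-\chi-4\eta)}.\tag{13}$$

*Step 2: few of them end near $S$.* Let $D$ be a plaque of radius $2r$, with secants in $\mathcal C_{\theta/2}$, centered within $r/(4C_0)$ of a point $z\in H'$. For small $\sigma$ and $|\zeta|<1$, the set $K_\zeta(D)$ contains a good plaque. Fix all later kicks. Measure pairs $(y,\zeta)$ by the product of the volume on $D$ and the law of $\zeta$. The pairs such that $K_\zeta(y)$ has one of the two properties of Step 1 have measure at least $cm_n$.

Let $V$ be the $l$-dimensional space such that $A(\Phi_{-M}z)V=E^+(z)\cap E^c(z)$. Restrict $\zeta$ to a translate of $V$. Then

$$K_\zeta(y)-K_{\zeta'}(y')=(y-y')+\sigma A(\Phi_{-M}y)(\zeta-\zeta')+O(\sigma|y-y'|).$$

The first term is nearly parallel to $E^u(z)$. For small $r$, the second is nearly parallel to $E^+(z)\cap E^c(z)$. So $(y,\zeta)\mapsto K_\zeta(y)$ is an embedding onto a disc of $(H,E^+)$, with Jacobian at least $c\sigma^l$.

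For discs of $(H,E^+)$ we have $v(S^u)\le Cu^l$, where $S^u$ is the $u$-neighborhood of $S$. Indeed $E^+\cap TS=E^u$. In coordinates straightening $S$, such a disc is therefore a Lipschitz graph over $k$ coordinates along $E^u$ and $l$ normal coordinates. The latter are $O(u)$ on $S^u$.

By Lemma 5.3, (12) and Fubini's theorem, the pairs whose orbit stays in $H^{2r}$ and is in $S^u$ at time $nT$ have measure at most

$$C\sigma^{-sl}e^{nT(h_H-\chi-l\lambda+2\eta)}.\tag{14}$$

Take the least $n$ with $e^{nT(\lambda-7\eta)}\ge\sigma^{-s}$. The ratio of (14) to the right side of (13) is at most $Ce^{-nT\eta}$, which tends to zero. The pairs making an excursion by time $nT$ thus have measure at least

$$ce^{-nT(\chi-h+5\eta)}\ge c'\sigma^{s\kappa''}.\tag{15}$$

*Step 3: reaching $H$.* Choose a finite $r/(2C_0)$-dense subset of $\Gamma$ made of points with dense forward orbits. For each such point $z$ there is a large multiple $T_z$ of $M$ such that $\Phi_{T_z+t}z$ is within $r/(10C_0)$ of $H'$ for all $|t|\le1$. Take $\delta$ small enough for these finitely many times.

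Let $D$ be any plaque of radius $r$ centered in $\Gamma^\delta$. Apply Lemma 7.2 with a suitable $z$ and the time $T_z$, omitting the kick at that time. In case (a), a fixed volume of $D$ makes an excursion. In case (b), Lemma 5.1 shows that a part of $D$ is mapped, with bounded Jacobian, onto a plaque as in Step 2. The omitted kick plays the role of $\zeta$.

In either case, the mean volume of the points of $D$ making an excursion by time $\max T_z+nT$ is at least $c\sigma^{s\kappa''}$.

*Step 4: conclusion.* The law of $Y_0^-$ dominates a constant times a mixture of normalized volumes on flat plaques $D$ of radius $\vartheta\sigma/2$. Let $n_0$ be the least multiple of $M$ exceeding $2\log(1/\sigma)$, and fix the kicks up to time $n_0$. Let $G$ be the set of points, in the concentric plaque of half the radius, for which the chain stays in $\Gamma^\delta$ up to that time.

If $G$ has at most half the volume of that plaque, an excursion has probability at least $c$. Otherwise apply Lemma 5.2 with radius $2r$, and then Step 3 to each $D_a'$. The later kicks are independent of the earlier ones. So an excursion has probability at least $ce^{-2\epsilon n_0}\sigma^{s\kappa''}$.

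The total time is at most $b\log(1/\sigma)$. Decompose according to the time of the first excursion, and apply Lemma 4.1 and (11). The sequence $\tilde X$ makes an excursion with probability at least $\sigma^{s\kappa'}$. Finally $|\tilde X_i-X_{j+i}|\le\vartheta\sigma\le u/2$. **QED**

### 7.3 End of the Proof of Theorem 3.1

Divide the indices into successive windows of length about $B\log j$. If $s\kappa'<p$, the lower bounds of Proposition 7.3 have an infinite sum over these windows. By the conditional Borel-Cantelli lemma, almost surely on $\Omega_\Gamma$ the event of that proposition occurs in infinitely many windows.

If $p>\kappa$, take $s=1$ and $\kappa<\kappa'<p$. This proves (i). If $p<\kappa<\infty$, any $s<p/\kappa$ is allowed. This proves the lower bound in (iii).

It remains to show that $L(x)=\Gamma$ on $\Omega_\Gamma$. Fix $z_*\in\Gamma$. Every dense forward orbit passes within $r$ of $\Phi_{[-M,0]}(z_*)$ at arbitrarily large multiples of $M$. Use such times as the $T_z$ in Step 3, and omit Steps 1 and 2. No horseshoe is then needed.

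For small $\epsilon$ and large $M$, Step 4 gives the following in each window. With conditional probability at least $\sigma_j^{p/2}$, the process either leaves $\Gamma^{\delta/2}$ or comes within $4r$ of $\Phi_{[-M,0]}(z_*)$. Since $r$ is arbitrary, $L(x)$ meets this orbit segment almost surely on $\Omega_\Gamma$.

The limit set is closed and invariant (Benaïm, 1999, Proposition 4.4 and Theorem 5.7), so it contains $z_*$. Let $z_*$ range over a countable dense subset of $\Gamma$. **QED**

## 8 Convergence toward a Repeller

We now drop the assumptions of Section 3.

**Theorem 8.1** *Let $F$ be given by (3), with $\eta>0$ sufficiently small. Let $\gamma_n=\gamma_1n^{-\alpha}$ with $1/2\le\alpha<5/9$. Assume that the $U_n$ are martingale differences with identity conditional covariance and uniformly bounded conditional third absolute moments. Then there are numbers $\varepsilon_N\to0$ such that*

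$$P(x_n\to0|\mathcal F_N)\ge1-\varepsilon_N\quad\text{on }\{|x_N|\le\gamma_N^{1/10}\}.$$

*In particular, for independent standard Gaussian $U_n$, we have $P(x_n\to0)>0$ for every $x_0$.*

The level curves of $R$ are not convex, and $F_0$ moves slowly along two of their concave parts. There the noise tends to decrease $R$. The proof shows that this effect prevails on average.

**Proof** *Construction of a Lyapounov function.* In polar coordinates let

$$W=R^{3/8}=r^3g(\phi),\qquad g(\phi)=(3+2\cos8\phi)^{3/8}.$$

Then $\Delta W=r(9g+g'')$. At $\phi=0$ and $\phi=\pi$ we have $g''=-\frac{48}5g$, so $\Delta W<0$ there.

The nonzero orbits of $F_0$ are the level curves of $R$, and along them

$$\dot\phi=8R(\sin^2\phi+\eta\cos^2\phi).$$

As $\eta\to0$, the time spent on an orbit concentrates at $\phi=0$ and $\phi=\pi$. Fix $\eta$ so small that the time average of $\frac12\Delta W$ is negative. By homogeneity this average equals $-c_0R^{1/8}$, with $c_0>0$.

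Integrating along orbits from the positive real axis gives a smooth function $\psi$ on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $-7$, such that

$$\langle\nabla\psi,F_0\rangle+\tfrac12\Delta W=-c_0R^{1/8}.$$

Let $V$ be the product of $W+\psi$ with a smooth cutoff equal to $0$ for $|z|\le K$ and to $1$ for $|z|\ge2K$. For large $K\ge1$:

- $V\ge0$, and $V\ge|z|^3/2$ for $|z|\ge2K$;
- $|D^iV|\le C|z|^{3-i}$ for $0\le i\le3$;
- $\langle\nabla V,F_0\rangle+\frac12\Delta V\le C-c_0|z|$.

Set $V_\gamma(z)=\gamma^{3/10}V(\gamma^{-1/10}z)$. It satisfies the same derivative bounds. Since $F_0$ is homogeneous of degree $9$,

$$\langle\nabla V_\gamma,F_0\rangle+\tfrac\gamma2\Delta V_\gamma\le C\gamma^{11/10}-c_0\gamma|z|.\tag{16}$$

Both $V-W$ and $\langle z,\nabla(V-W)\rangle$ are bounded, so $|\partial_\gamma V_\gamma|\le C\gamma^{-7/10}$. As $\alpha<5/9$, this gives

$$|V_{\gamma_{n+1}}-V_{\gamma_n}|\le C\gamma_n^{3/10}/n\le C'\gamma_n^{21/10}.\tag{17}$$

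*Probabilistic estimates.* The range of $\alpha$ allows us to choose $b$ with

$$\max\Big(\frac1{34},\ 1-\frac1{2\alpha}\Big)<b<\frac7{10}-\frac1{3\alpha}<\frac1{10}.$$

Put $\rho_n=\gamma_n^b$ and $v_n=V_{\gamma_n}(x_n)$. Suppose $|x_n|\le\rho_n$, and expand $V_{\gamma_{n+1}}(x_{n+1})$ to second order about $x_n$.

The remainder has conditional mean $O(\gamma_n^3)$. The outward part of $F$ contributes $O(\gamma_n|x_n|^{35})$, which is $o(\gamma_n^2)|x_n|$ because $b>1/34$. The term quadratic in $F$ is also $o(\gamma_n^2)|x_n|$. By (16) and (17), for large $n$,

$$E(v_{n+1}|\mathcal F_n)\le v_n-c\gamma_n^2|x_n|+C\gamma_n^{21/10}\le(1-c'\gamma_n^{2-2b})v_n+C\gamma_n^{21/10}.$$

The second inequality uses $v_n\le C\rho_n^2|x_n|$.

By the choice of $b$, we have $n\gamma_n^{2-2b}\to\infty$ and $\sum\gamma_n^{21/10-3b}<\infty$. Also $\rho_n^3/\rho_{n+1}^3=1+O(1/n)$. Therefore, for large $N$,

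$$\frac{v_n}{\rho_n^3}+C\sum_{i\ge n}\gamma_i^{21/10-3b}\qquad(n\ge N)$$

is a nonnegative supermartingale when stopped at the first $n$ with $|x_n|>\rho_n$. Its value at that time is at least $1/2$, because $b<1/10$.

If $|x_N|\le\gamma_N^{1/10}$, then $v_N=0$. The probability of ever stopping is then at most

$$\varepsilon_N=2C\sum_{i\ge N}\gamma_i^{21/10-3b}.$$

On the complementary event, $|x_n|\le\rho_n\to0$. For Gaussian noise the law of $x_N$ has full support, which gives the last assertion. **QED**

## References

Alexander, J. C., Yorke, J. A., You, Z., and Kan, I. (1992). Riddled basins. *Int. J. Bifurcation and Chaos*, 2:795–813.

Ashwin, P., Buescu, J., and Stewart, I. (1996). From attractor to chaotic saddle: a tale of transverse instability. *Nonlinearity*, 9:703–737.

Baxendale, P. H. and Stroock, D. W. (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80:169–215.

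Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités*, 33:1–68.

Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Ann. Appl. Probab.*, 22:2133–2164.

Benaïm, M. and Hirsch, M. W. (1995). Dynamics of Morse-Smale urn processes. *Ergodic Theory Dynam. Systems*, 15:1005–1030.

Bochi, J. and Gourmelon, N. (2009). Some characterizations of domination. *Math. Z.*, 263:221–231.

Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.*, 29:181–202.

Brin, M. and Katok, A. (1983). On local entropy. In *Geometric Dynamics*, Lecture Notes in Math. 1007, pages 30–38. Springer.

Cao, Y., Feng, D.-J., and Huang, W. (2008). The thermodynamic formalism for sub-additive potentials. *Discrete Contin. Dyn. Syst.*, 20:639–657.

Faure, M. and Roth, G. (2010). Stochastic approximations of set-valued dynamical systems: convergence with positive probability to an attractor. *Math. Oper. Res.*, 35:624–640.

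Feng, D.-J. and Shmerkin, P. (2014). Non-conformal repellers and the continuity of pressure for matrix cocycles. *Geom. Funct. Anal.*, 24:1101–1128.

Fisher, T. and Hasselblatt, B. (2019). *Hyperbolic Flows*. European Mathematical Society.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kalinin, B. (2011). Livšic theorem for matrix cocycles. *Ann. of Math.*, 173:1025–1042.

Karatapanis, K. (2021). One-dimensional system arising in stochastic gradient descent. *Adv. Appl. Probab.*, 53:575–607.

Katok, A. (1980). Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, 51:137–173.

Keller, G. (2014). Stability index for chaotically driven concave maps. *J. London Math. Soc.*, 89:603–622.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131:207–248.

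Khasminskii, R. Z. (1968). On the principle of averaging for Itô's stochastic differential equations. *Kybernetika*, 4:260–279.

Ott, E., Alexander, J. C., Kan, I., Sommerer, J. C., and Yorke, J. A. (1994). The transition to chaotic attractors with riddled basins. *Physica D*, 76:384–410.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712.

Pemantle, R. (1991). When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.*, 113:235–243.

Pikovsky, A. S. and Grassberger, P. (1991). Symmetry breaking bifurcation for coupled chaotic attractors. *J. Phys. A*, 24:4587–4597.

Qiu, J., Ma, B., Milzarek, A., and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework. arXiv:2608.03001.

Raimond, O. and Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

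Scheutzow, M. (1993). Stabilization and destabilization by noise in the plane. *Stochastic Anal. Appl.*, 11:97–113.
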